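\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gb}{\overline{G}}

\title{A Sharp Bound on the Gain from Ambiguous Persuasion with Prior Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cheng2025prior} finds that ambiguous communication is worthless to the sender in an ex-ante persuasion game with two states, two actions, and maxmin players who share a set of priors. This paper determines how much it can be worth in arbitrary finite games with full-support priors. Let $K$ be the largest factor by which two priors disagree about the odds of two states. If the sender's payoffs are nonnegative, ambiguous communication multiplies her value by at most $K$. Games with four actions come arbitrarily close to this bound for every $\varepsilon$-contamination, and for a generic simplex of priors, on three or more states. If the state may also contain an independent unambiguous component, the best constant is exactly $K$ for every simplex of priors and every core of a convex capacity. For an arbitrary set of full-support priors it is then at least $\sqrt{K}$, and it agrees with $K$ to first order as $K \to 1$.
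\end{abstract}

\section{Introduction}

A sender who persuades as in \citet{kamenica2011bayesian} commits to one statistical experiment. \citet{beauchene2019} let her commit instead to a set of them, an \emph{ambiguous experiment}, and show that she can gain when the players have Maxmin Expected Utility (MEU) preferences. \citet{cheng2025exante} traces this gain to the receiver's dynamic inconsistency: with a single prior, it disappears once the receiver chooses his plan ex ante. \citet{cheng2026persuasion} recover a gain in the ex-ante game when the sender is less ambiguity averse than MEU. \citet{cheng2025prior}, the work closest to this paper, keeps MEU preferences and lets the players share a \emph{set} of priors. It proves that there is no gain with two states and two actions, and leaves larger games open.

In this paper, I show that a MEU sender can gain from ambiguous communication with a receiver who plans ex ante and has the same beliefs and ambiguity attitude, and I find a sharp bound on that gain. Throughout, games are finite, priors have full support, and the sender's payoffs are normalized to be nonnegative. The relevant measure of a set of priors $P$ is
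\begin{equation}\label{eq:K}
K = K(P) = \max_{p,q \in P}\ \max_{\omega,\omega'}\ \frac{q(\omega)/q(\omega')}{p(\omega)/p(\omega')}.
\end{equation}
Its logarithm is the diameter of $P$ in Hilbert's projective metric \citep{birkhoff1957}, which \citet{chan2005} use as a distance between beliefs.

Theorem \ref{thm:upper} shows that ambiguous communication multiplies the sender's value by at most $K$, whatever the numbers of states and actions. The single-prior no-gain result for finite games is the case $K=1$. Theorem \ref{thm:four} shows that $K$ is the best constant for every $\varepsilon$-contamination, and for a generic simplex of priors, on at least three states. Four actions suffice. In particular, priors that are arbitrarily close in total variation can allow ambiguous communication to raise the worst-case probability of the sender's preferred action from nearly zero to nearly one. Theorem \ref{thm:risk} covers every set of priors, in games whose state may also include an independent component with a known distribution. The best constant is then exactly $K$ for all simplices and all cores of convex capacities, and it is always at least $\max\{\sqrt{K},\,K/(1+(K-1)^2)\}$. All the lower bounds use ambiguous experiments that the receiver strictly prefers to obey. Equality with $K$ does need a condition on $P$: it fails for smooth, strictly convex sets on three or more states (Proposition \ref{prop:smooth}).

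Measuring the gain by a worst-case ratio, and calling it the ambiguity gap, follows the study of contracts by \citet{dutting2024}. Their gap grows with the number of actions, and their gain vanishes when the agent can randomize. Here the receiver can randomize, and the bound depends only on the priors.

\section{The Persuasion Game and Its Ambiguity Gap}

The model is that of \citet{cheng2025prior}. The state space $\Omega$ and the action set $A$ are finite. The players share a nonempty, closed and convex set of priors $P \subseteq \Delta(\Omega)$, and I assume that every $p \in P$ has full support.\footnote{States that are null under all priors can be deleted, so the substance of the assumption is that the priors agree on which states are possible. If they do not, I make no claim.} The sender's and receiver's payoffs are $u_s(a,\omega) \geq 0$ and $u_r(a,\omega) \in \R$. A statistical experiment $\sigma$ assigns to each state a distribution over a finite set of messages, and a strategy $\tau$ assigns to each message a distribution over actions. For $i \in \{s,r\}$, write
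\begin{equation*}
u_i(p,\sigma,\tau) = \sum_{\omega,m,a} p(\omega)\sigma(m|\omega)\tau(a|m)u_i(a,\omega).
\end{equation*}
An ambiguous experiment is a nonempty, closed and convex set $\Sigma$ of statistical experiments with a common message set. The players evaluate it by
\begin{equation*}
U_i(\Sigma,\tau) = \min_{p \in P}\ \min_{\sigma \in \Sigma}\ u_i(p,\sigma,\tau).
\end{equation*}
The sender's value with ambiguous communication is
\begin{equation*}
V^A = \sup\Big\{U_s(\Sigma,\tau) \ :\ \tau \in \mathop{\arg\max}_{\tau'} U_r(\Sigma,\tau')\Big\}.
\end{equation*}
Her value $V^S$ with statistical experiments is the same supremum over singletons $\Sigma = \{\sigma\}$.

The \emph{ambiguity gap} $G(P)$ is the smallest constant such that $V^A \leq G(P)V^S$ for all $A$, $u_r$ and $u_s \geq 0$. A game may also involve ordinary risk. Given a full-support distribution $\nu$ on a finite set $Z$, consider the same model with state space $\Omega \times Z$ and priors $P \otimes \nu = \{p \otimes \nu : p \in P\}$. Payoffs and experiments may depend on both components. The \emph{ambiguity gap with independent risk} is
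\begin{equation*}
\Gb(P) = \sup_{(Z,\nu)} G(P \otimes \nu).
\end{equation*}
Clearly $1 \leq G(P) \leq \Gb(P)$ and $K(P \otimes \nu) = K(P)$.

Products, ratios and inequalities of vectors are understood coordinatewise. Let
\begin{equation*}
D(q,p) = \frac{\max(q/p)}{\min(q/p)},
\end{equation*}
so that $K$ in \eqref{eq:K} is the maximum of $D$ on $P \times P$. Since $\min(q/p) \leq 1$, any $p,q \in P$ satisfy $q \leq Kp$. When $K>1$, call $(p_L,p_U) \in P \times P$ an \emph{extremal pair} if $D(p_L,p_U) = K$. For such a pair, let $\theta = p_L/p_U$, and label the states so that $\theta$ is smallest at state $1$ and largest at state $2$. Write $o(q) = q(1)/q(2)$ for the odds of these states, and $\ell = o(p_L)$. Then
\begin{equation}\label{eq:extremal}
\theta_1 < 1 < \theta_2, \qquad K = \theta_2/\theta_1, \qquad \ell \leq o(q) \leq o(p_U) = K\ell \quad \forall q \in P,
\end{equation}
where the bounds on $o(q)$ hold because $D \leq K$. If $P$ is a polytope, $o$ attains its extremes at vertices, so some extremal pair consists of two vertices.

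\section{Preliminary Analysis}

This section recalls when recommendations are obeyed, and then shows how to turn an ambiguous experiment into a statistical one.

\subsection{Obedience}

By the revelation principle of \citet[Lemma 1]{cheng2025prior}, neither $V^A$ nor $V^S$ changes if messages are required to be action recommendations and the receiver's strategy is required to be $\tau^*$, which follows them. I impose this from now on and drop $\tau^*$ from the notation. An experiment, statistical or ambiguous, is \emph{obedient} if $\tau^*$ is a best response to it. The obedient statistical experiments form a nonempty compact set, so $V^S$ is attained.

Let $(p \times \sigma)(\omega,a) = p(\omega)\sigma(a|\omega)$, and let $\Pi^*$ be the set of $\pi \in \Delta(\Omega \times A)$ with
\begin{equation}\label{eq:obedience}
\sum_{\omega} \pi(\omega,a)\,[u_r(a',\omega) - u_r(a,\omega)] \leq 0, \quad \forall a,a' \in A.
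\end{equation}
Let $P_r^*(\sigma) = \arg\min_{p \in P} u_r(p,\sigma)$. The following is the characterization in \citet[Section 4]{cheng2025prior}.

\begin{lemma}\label{lem:obedience}
An ambiguous experiment $\Sigma$ is obedient if and only if there are finitely many minimizers $(p_j,\sigma_j)$ of $u_r$ on $P \times \Sigma$, and weights $\alpha_j > 0$ summing to one, such that
\begin{equation}\label{eq:pi}
\pi = \sum_j \alpha_j\,(p_j \times \sigma_j) \in \Pi^*.
\end{equation}
A statistical experiment $\sigma$ is obedient if and only if $p \times \sigma \in \Pi^*$ for some $p \in P_r^*(\sigma)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:obedience}]
The receiver plays a bilinear zero-sum game in which nature chooses $\pi$ from the convex hull of the compact set $\{p \times \sigma : p \in P, \sigma \in \Sigma\}$. By the minimax theorem, $\tau^*$ is optimal if and only if $(\tau^*,\pi)$ is a saddle point for some $\pi$. This says that $\pi \in \Pi^*$ and that $\pi$ is a mixture of minimizers. If $\Sigma = \{\sigma\}$, such a mixture equals $p \times \sigma$ with $p = \sum_j \alpha_j p_j \in P_r^*(\sigma)$.
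\end{proof}

I call a prior $p$ as in the last sentence of the lemma a \emph{supporting prior} of $\sigma$. Say that $\Sigma$ is \emph{strictly obedient} if $\pi$ in \eqref{eq:pi} can be chosen so that \eqref{eq:obedience} is strict whenever $a' \neq a$ and some member of $\Sigma$ recommends $a$. A strategy that departs from such a recommendation earns less than $U_r(\Sigma)$ under $\pi$. Hence every best response follows all recommendations that are ever sent.

\subsection{A Simulation Lemma}

Fix an obedient $\Sigma$, take $\pi$ from \eqref{eq:pi}, and let $\bar p = \sum_j \alpha_j p_j$. The statistical experiment $\pi/\bar p$ reproduces $\pi$ under the prior $\bar p$. It need not be obedient, because $\bar p$ need not be its worst-case prior. The remedy is to reproduce as much of $\pi$ as fits under a candidate prior $p$, to disclose the state otherwise, and to choose $p$ as a fixed point.\footnote{The use of full disclosure to absorb a discrepancy between priors is familiar from robust persuasion; see, e.g., \citet{zu2021}.}

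Choose $a^*(\omega) \in \arg\max_a u_r(a,\omega)$. For $p \in P$ and $\lambda \in (0,1]$, put $t = \lambda \min(p/\bar p)$ and $y = t\bar p/p$, so that $0 < y \leq \lambda$. Define the statistical experiment
\begin{equation}\label{eq:simulation}
\sigma^{p,\lambda}(a|\omega) = \frac{t\,\pi(\omega,a)}{p(\omega)} + (1-y(\omega))\,\mathbf{1}\{a = a^*(\omega)\}.
\end{equation}
Call $p$ a \emph{$\lambda$-fixed point} if $p \in P_r^*(\sigma^{p,\lambda})$.

\begin{lemma}\label{lem:simulation}
For each $\lambda \in (0,1]$, a $\lambda$-fixed point exists. If $p$ is any $\lambda$-fixed point, then $\sigma^{p,\lambda}$ is obedient, and $\sigma^{p,\lambda} \geq \rho\,\sigma$ for some $\sigma \in \Sigma$, where
\begin{equation}\label{eq:rho}
\rho = \lambda\,\frac{\sum_j \alpha_j \min(p_j/p)}{\sum_j \alpha_j \max(p_j/p)}.
\end{equation}
Consequently, $V^S \geq \rho\,U_s(\Sigma)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:simulation}]
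By full support, $\sigma^{p,\lambda}$ is continuous in $p$. The correspondence $p \mapsto P_r^*(\sigma^{p,\lambda})$ on $P$ therefore has a closed graph, and its values are nonempty and convex. Kakutani's theorem gives a fixed point.

The distribution $p \times \sigma^{p,\lambda}$ is the sum of $t\pi$ and a nonnegative measure on the pairs $(\omega,a^*(\omega))$. Both terms satisfy the homogeneous inequalities \eqref{eq:obedience}. At a fixed point, $\sigma^{p,\lambda}$ is thus obedient by Lemma \ref{lem:obedience}.

Let $m_j = \min(p_j/p)$ and $\sigma = \sum_j \alpha_j m_j \sigma_j / \sum_j \alpha_j m_j$, which belongs to $\Sigma$. Then
\begin{equation*}
\sigma^{p,\lambda}(a|\omega) \geq t \sum_j \alpha_j \frac{p_j(\omega)}{p(\omega)}\,\sigma_j(a|\omega) \geq t\Big(\sum_j \alpha_j m_j\Big)\sigma(a|\omega).
\end{equation*}
Since $\lambda/t = \max(\bar p/p) \leq \sum_j \alpha_j \max(p_j/p)$, it follows that $\sigma^{p,\lambda} \geq \rho\,\sigma$. As $u_s \geq 0$, every $q \in P$ satisfies $u_s(q,\sigma^{p,\lambda}) \geq \rho\,u_s(q,\sigma) \geq \rho\,U_s(\Sigma)$.
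\end{proof}

\section{Bounded Gain with Full-Support Priors}

Under a single prior, every obedient ambiguous experiment has an obedient member. With prior ambiguity, some member becomes obedient after a fraction $1-1/K$ of it is replaced.

\begin{theorem}\label{thm:upper}
Let $P$ consist of full-support priors. For every obedient ambiguous experiment $\Sigma$, there are $\sigma \in \Sigma$ and a statistical experiment $\sigma'$ such that
\begin{equation*}
\frac{1}{K}\,\sigma + \Big(1-\frac{1}{K}\Big)\sigma'
\end{equation*}
is obedient. In every game with $u_s \geq 0$, $V^A \leq K\,V^S$. Hence $G(P) \leq \Gb(P) \leq K$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:simulation} with $\lambda = 1$. Since $\max(p_j/p) \leq K\min(p_j/p)$ for every $j$, we have $\rho \geq 1/K$. Thus $\sigma^{p,1} - \sigma/K$ is nonnegative and has total mass $1-1/K$ in each state, which gives the first claim. The lemma also gives $V^S \geq U_s(\Sigma)/K$, and taking the supremum over $\Sigma$ gives the second. The last claim follows from $K(P \otimes \nu) = K(P)$.
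\end{proof}

Only the fact that $\pi \in \Pi^*$ was used here, and not that the pairs $(p_j,\sigma_j)$ are worst cases. The bound therefore survives even if the sender can make the receiver best respond to any mixture over $P \times \Sigma$ that she likes.

\section{Maximal Gain with Four Actions}

This section shows that the constant in Theorem \ref{thm:upper} cannot be improved, without adding any risk to the state. In the games below, every obedient statistical experiment has supporting prior $p_L$. An ambiguous experiment moves the marginal $\bar p$ of the receiver's saddle point almost to $p_U$. He then accepts the sender's preferred action almost $K$ times as often in the state that matters to her.

\begin{theorem}\label{thm:four}
Let $P$ be a polytope of full-support priors. Suppose some extremal pair $(p_L,p_U)$ consists of the endpoints of an edge of $P$, and $p_L/p_U$ takes at least three values. Then $G(P) = K$. This ratio is approached in games with four actions, by strictly obedient ambiguous experiments with two extreme points.
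\end{theorem}

Any two vertices of a simplex span an edge, where a segment counts as its own edge. So if $2 \leq n \leq |\Omega|$ and $|\Omega| \geq 3$, the theorem covers the convex hull of Lebesgue-almost every list of $n$ priors. It also covers every $\varepsilon$-contamination $P = (1-\varepsilon)p_0 + \varepsilon\Delta(\Omega)$ with $\varepsilon \in (0,1)$, $p_0$ of full support and $|\Omega| \geq 3$. That set is a simplex, and the ratio of two vertices takes one value below $1$, one above $1$, and the value $1$. Its gap is
\begin{equation*}
G(P) = \max_{\omega \neq \omega'} \Big(1 + \frac{\varepsilon}{(1-\varepsilon)p_0(\omega)}\Big)\Big(1 + \frac{\varepsilon}{(1-\varepsilon)p_0(\omega')}\Big).
\end{equation*}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Choose a state $3$ with $\theta_1 < \theta_3 < \theta_2$. Exchanging $p_L$ with $p_U$ and state $1$ with state $2$ if necessary, assume $\theta_3 \leq 1$.

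\emph{The game.} Fix $\mu \in (0,1)$. Choose $k > 1$ close to $1$, and $\alpha \in (0,1)$ close to $0$, so that
\begin{equation*}
\kappa := (1-\theta_1) - k(1-\theta_3) > 0 \quad \text{and} \quad \xi_1 > \mu\,\xi_2, \quad \text{where } \xi_i = 1-\alpha+\alpha\theta_i.
\end{equation*}
Let $C = K/(\theta_2-1)$, which exceeds $1$ because $K > \theta_2$. Let $x > 0$ be small and put $\zeta = \kappa x/K$. The actions are $a,b,c,d$, and the receiver's payoff is
\begin{equation*}
u_r(a',\omega) = g(\omega) + \frac{v(a',\omega)}{p_U(\omega)},
\qquad
\begin{array}{c|ccc}
v & 1 & 2 & 3 \\ \hline
a & 0 & 0 & 0 \\
b & -\zeta & \mu\zeta & 0 \\
c & -1 & -C & 1 \\
d & 0 & -C-1 & 1
\end{array}
\end{equation*}
with $v = 0$ in all other states. Since $p_L$ and $p_U$ are linearly independent, $g$ can be chosen with
\begin{equation*}
\langle p_U,g \rangle = -(k-1)x, \qquad \langle p_L,g \rangle = -(k\theta_3-\theta_1)x.
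\end{equation*}
Some linear function vanishes on the edge $[p_L,p_U]$ and is positive at all other vertices. Adding a large multiple of it to $g$ ensures that $P_r^*(\sigma) \subseteq [p_L,p_U]$ for every $\sigma$. On this edge, the worst case is determined by the sign of
\begin{equation*}
M(\sigma) := u_r(p_U,\sigma) - u_r(p_L,\sigma) = \kappa x + \sum_{\omega,a'} (1-\theta_\omega)\,\sigma(a'|\omega)\,v(a',\omega).
\end{equation*}
The terms with $a' = b$ sum to at least $-\zeta(\theta_2-\theta_1) > -\kappa x$. The terms with $a' = d$, and those with $\omega = 3$, are nonnegative. Therefore
\begin{equation}\label{eq:slope}
M(\sigma) > K\sigma(c|2) - \sigma(c|1) \quad \text{for every } \sigma.
\end{equation}

\emph{Statistical experiments.} Let $\sigma$ be obedient with supporting prior $p$. Condition \eqref{eq:obedience} for the deviation from $c$ to $d$ reads
\begin{equation*}
\frac{p(1)}{p_U(1)}\,\sigma(c|1) \leq \frac{p(2)}{p_U(2)}\,\sigma(c|2),
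\end{equation*}
so $\sigma(c|1) \leq K\sigma(c|2)$. By \eqref{eq:slope}, $M(\sigma) > 0$, and hence $p = p_L$. The condition for the deviation from $a$ to $b$ now reads $\mu\theta_2\sigma(a|2) \leq \theta_1\sigma(a|1)$. Thus
\begin{equation}\label{eq:statistical}
\sigma(a|2) \leq \frac{1}{\mu K} \quad \text{for every obedient } \sigma.
\end{equation}

\emph{An ambiguous experiment.} Let $\sigma_U$ and $\sigma_L$ recommend $c$ in states $1,2,3$ with probabilities
\begin{equation*}
\sigma_U(c|\cdot) = x\,(1,\ 0,\ k), \qquad
\sigma_L(c|\cdot) = x\,\Big(0,\ \frac{1}{\alpha\theta_2},\ \frac{C/\alpha + k\theta_3-\theta_1}{\theta_3}\Big),
\end{equation*}
and recommend $a$ in all other cases. These are probabilities when $x$ is small. Let $\Sigma$ be the segment joining the two experiments. Substitution gives
\begin{equation*}
u_r(p_U,\sigma_U) = u_r(p_L,\sigma_U) = u_r(p_L,\sigma_L) = 0,
\end{equation*}
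and $u_r(p_U,\sigma_L) = M(\sigma_L) > 0$ by \eqref{eq:slope}. So $(p_L,\sigma_L)$ and $(p_U,\sigma_U)$ both minimize $u_r$ on $P \times \Sigma$. Put
\begin{equation*}
\pi = \alpha\,(p_L \times \sigma_L) + (1-\alpha)\,(p_U \times \sigma_U).
\end{equation*}
Since $g$ does not depend on the action, the receiver ranks actions after a recommendation $a'$ by the inner products of the rows of $v$ with $\pi(\cdot,a')/p_U$.

For the recommendation $c$, this vector equals, on states $1,2,3$,
\begin{equation*}
x\,\big(1-\alpha,\ \ 1,\ \ C + (1-\alpha)k + \alpha(k\theta_3-\theta_1)\big).
\end{equation*}
Action $c$ yields $x[(1-\alpha)(k-1) + \alpha(k\theta_3-\theta_1)]$, a fixed positive multiple of $x$. Action $d$ yields $\alpha x$ less, action $a$ yields $0$, and action $b$ yields at most $\zeta x = O(x^2)$. For the recommendation $a$, the vector tends to $\xi$ as $x \to 0$. Since $\xi_1 > \mu\xi_2$ and $\xi_3 \leq 1 < C\xi_2$, each of $b,c,d$ yields a negative amount. Hence $\Sigma$ is strictly obedient for small $x$. All its members recommend $a$ with probability $1-O(x)$ in every state.

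\emph{The ratio.} Let the sender receive $1$ if the action is $a$ and the state is $2$, and $0$ otherwise. With $\underline{p} = \min_{q \in P} q(2)$, we have $V^A \geq (1-O(x))\,\underline{p}$, while $V^S \leq \underline{p}/(\mu K)$ by \eqref{eq:statistical}. Letting $x \to 0$ and then $\mu \to 1$ gives $G(P) \geq K$. Theorem \ref{thm:upper} gives the reverse inequality.
\end{proof}

The same games give a sharp additive bound, even for a sender who does not care about the state.

\begin{corollary}\label{cor:additive}
If priors have full support and $0 \leq u_s \leq 1$, then $V^A - V^S \leq 1-1/K$. Conversely, fix any $K > 1$ and $\delta > 0$. There is a game with three states, four actions, a state-independent $u_s \in \{0,1\}$, and $K(P) = K$, in which all priors are within $\delta$ of each other in total variation and
\begin{equation*}
V^A > 1-\delta, \qquad V^S < \frac{1}{K} + \delta.
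\end{equation*}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:additive}]
Theorem \ref{thm:upper} gives $V^A - V^S \leq (1-1/K)V^A \leq 1-1/K$. For the converse, let $P$ be the segment joining $p_L = (\eta,1-2\eta,\eta)$ and the prior $p_U$ proportional to $(K\eta,1-2\eta,\sqrt{K}\eta)$. Then $K(P) = K$. For small $\eta > 0$, the two priors are close and $\theta_1 < \theta_3 < 1$. Use the receiver from the previous proof, and let the sender receive $1$ exactly when the action is $a$. Then $V^A \geq 1-O(x)$. Evaluating her payoff at $p_L$ and using \eqref{eq:statistical} gives $V^S \leq 2\eta + 1/(\mu K)$. Take $\eta$, $1-\mu$ and then $x$ small.
\end{proof}

\section{Gain with Independent Risk}

I now turn to arbitrary sets of priors. Recall that a convex capacity is a supermodular, monotone set function $\chi$ with $\chi(\emptyset) = 0$ and $\chi(\Omega) = 1$. Its core is the set of priors $q$ with $q(E) \geq \chi(E)$ for all events $E$.

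\begin{theorem}\label{thm:risk}
Let $P$ be any closed and convex set of full-support priors.
\begin{enumerate}[(i)]
\item If $P$ is a simplex or the core of a convex capacity, then $\Gb(P) = K$.
\item In all cases,
\begin{equation*}
\max\Big\{\sqrt{K},\ \frac{K}{1+(K-1)^2}\Big\} \ \leq\ \Gb(P) \ \leq\ K.
\end{equation*}
\end{enumerate}
\end{theorem}

Part (i) includes every interval of full-support priors on two states, the beliefs for which \citet{cheng2025prior} finds no gain with two actions and no additional risk. Applied to the segment joining an extremal pair, it also shows that for every $P$,
\begin{equation*}
K(P) = \max\{\Gb(P') : P' \subseteq P \text{ nonempty, closed and convex}\}.
\end{equation*}
Thus $K$ is the smallest bound on $\Gb$ that is monotone in the set of priors. Part (ii) implies that $\Gb(P) = K - O((K-1)^2)$ as $K \to 1$, uniformly in the shape of $P$ and the number of states.

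\subsection{A Guessing Game}

The lower bounds come from one family of games. The receiver guesses the unambiguous component of the state, and the sender offers tips that either always hit or always miss, as in the dilation examples of \citet{seidenfeld1993}. The next lemma records what a statistical experiment must satisfy in order to compete with these tips.

\begin{lemma}\label{lem:guessing}
Let $K > 1$, let $(p_L,p_U)$ be an extremal pair, and let $h \in \R^{\Omega}$ satisfy $\langle q,h \rangle \geq 0$ on $P$, with equality at $p_L$ and $p_U$. Fix $\alpha \in (0,1)$, and put $\bar p = \alpha p_L + (1-\alpha)p_U$ and $w_i = \alpha p_L(i)/\bar p(i)$ for $i = 1,2$. Then there are $p \in P$ and numbers $t,\beta_1,\beta_2 > 0$ such that, with $y_i = t\bar p(i)/p(i)$,
\begin{enumerate}[(a)]
\item $y_1 \leq 1$ and $y_2 \geq 1/\Gb(P)$;
\item $w_iy_i \leq \beta_i \leq w_iy_i + 1 - y_i$ for $i = 1,2$;
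\item $p$ minimizes $\langle q,h \rangle + \beta_1 q(1) - \ell\beta_2 q(2)$ over $q \in P$;
\item $\beta_1 p(1) - \ell\beta_2 p(2) \geq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:guessing}]
\emph{The game.} Let $\nu$ be uniform on $Z = \{1,\dots,N\}$, and identify $q \in P$ with $q \otimes \nu$. Put $n_1 = \lceil Nw_1 \rceil - 1$ and $n_2 = \lfloor Nw_2 \rfloor + 1$, with $N$ large enough that $0 < n_i < N$. Define
\begin{equation*}
\phi_i^{+} = \frac{w_i}{n_i/N}, \qquad \phi_i^{-} = \frac{1-w_i}{1-n_i/N}.
\end{equation*}
Then $\phi_1^{+} > 1 > \phi_1^{-}$ and $\phi_2^{+} < 1 < \phi_2^{-}$, and all four numbers tend to $1$ as $N \to \infty$. Choose $\gamma = \gamma_N$ strictly larger than the ratio of any two of them, with $\gamma_N \to 1$.

A \emph{ticket} is a pair $T = (T_1,T_2)$ of subsets of $Z$ with $|T_i| = n_i$. Let $\mathcal{T}$ be the set of tickets, and let $X = \{1,2\} \times Z$. The ticket \emph{hits} at $(i,z) \in X$ if $z \in T_i$. It pays $1$ for a hit with $i = 1$, pays $-\ell$ for a hit with $i = 2$, and pays $0$ in every other case. A \emph{bet} is an ordered pair of distinct states $(i,z),(i',z') \in X$. It pays $1/(N\bar p(i))$ at the first, $-\gamma/(N\bar p(i'))$ at the second, and $0$ elsewhere.

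An action has two parts. The receiver either takes one ticket or pays a fee $1/N$, and he takes at most one bet. His payoff is $h(\omega)$ plus the payoffs of the two parts. Call an action \emph{plain} if it consists of a ticket and no bet, and denote it by its ticket. The sender receives $1$ if $\omega = 2$ and the action is plain, and $0$ otherwise.

\emph{An ambiguous experiment.} The experiments $\sigma_L$ and $\sigma_U$ recommend only plain actions. At a state in $X$, $\sigma_L$ draws uniformly from the tickets that hit, and $\sigma_U$ draws uniformly from those that do not. Outside $X$, both draw uniformly from $\mathcal{T}$. Let $\Sigma$ be the segment joining them. By \eqref{eq:extremal},
\begin{equation*}
u_r(q,\sigma_L) = \langle q,h \rangle + q(1) - \ell q(2) \geq 0, \qquad u_r(q,\sigma_U) = \langle q,h \rangle \geq 0,
\end{equation*}
with equality at $q = p_L$ and $q = p_U$, respectively. So $\pi = \alpha(p_L \times \sigma_L) + (1-\alpha)(p_U \times \sigma_U)$ is a mixture of minimizers. A fraction $n_i/N$ of the tickets hit at $(i,z)$, and hence
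\begin{equation*}
\pi((i,z),T) = \frac{\bar p(i)}{N|\mathcal{T}|} \times
\begin{cases}
\phi_i^{+}, & \text{if } z \in T_i, \\
\phi_i^{-}, & \text{if } z \notin T_i.
\end{cases}
\end{equation*}
Given the recommendation $T$, the set $T_1$ is the unique most likely set of size $n_1$ in state $1$, and $T_2$ is the unique least likely set of size $n_2$ in state $2$. Thus $T$ is the unique best ticket. Its expected payoff is proportional to $w_1\bar p(1) - \ell w_2\bar p(2) = \alpha(p_L(1) - \ell p_L(2)) = 0$, so it is strictly better than the fee. Every bet has a negative expected payoff, by the choice of $\gamma$. Hence $\Sigma$ is strictly obedient, and $V^A \geq \underline{p} := \min_{q \in P} q(2)$.

\emph{Statistical experiments.} Let $\sigma$ be an obedient statistical experiment attaining $V^S$, with supporting prior $p^N$. Conditional on $\omega = i$, let $y_i^N$ be the probability of a plain action and $\beta_i^N$ the probability that a ticket is taken and hits. Then $V^S = \underline{p}\,y_2^N$, so $y_2^N \geq 1/\Gb(P)$.

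For $(i,z) \in X$, put $\psi_T(i,z) = p^N(i)\,\sigma(T|i,z)/\bar p(i)$. Adding a bet to the plain action $T$ is not profitable, so $\max_X \psi_T \leq \gamma \min_X \psi_T$. Let $t^N = \sum_T \min_X \psi_T$. Summing over $T$ and averaging over $z$ gives
\begin{equation*}
\frac{t^N\bar p(i)}{p^N(i)} \ \leq\ y_i^N \ \leq\ \gamma\,\frac{t^N\bar p(i)}{p^N(i)}.
\end{equation*}
Keeping only the terms with $z \in T_i$ gives the probability of a plain action that hits. Actions that are not plain add between $0$ and $1-y_i^N$ to the probability of a hit. Therefore
\begin{equation*}
\frac{n_i}{N}\,\frac{t^N\bar p(i)}{p^N(i)} \ \leq\ \beta_i^N \ \leq\ \gamma\,\frac{n_i}{N}\,\frac{t^N\bar p(i)}{p^N(i)} + 1 - y_i^N.
\end{equation*}
The fee and the payoffs of bets are $O(1/N)$. So the function that $p^N$ minimizes satisfies, uniformly in $q \in P$,
\begin{equation*}
u_r(q,\sigma) = \langle q,h \rangle + \beta_1^N q(1) - \ell\beta_2^N q(2) + O(1/N).
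\end{equation*}
Finally, the receiver could keep his bets and always pay the fee. Since $p^N \times \sigma \in \Pi^*$, this gives $\beta_1^N p^N(1) - \ell\beta_2^N p^N(2) \geq -1/N$.

The sequences $p^N,t^N,y_i^N,\beta_i^N$ are bounded, and their limits along a common subsequence satisfy (a)--(d). Since $y_2 \geq 1/\Gb(P) \geq 1/K$, we have $t > 0$, and then $\beta_i > 0$ by (b).
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The upper bound is Theorem \ref{thm:upper}, and there is nothing more to prove if $K = 1$. Let $K > 1$. For any choice of $h$ and $\alpha$ in Lemma \ref{lem:guessing}, property (a) gives
\begin{equation}\label{eq:master}
\frac{1}{\Gb(P)} \leq y_2 = y_1\,\frac{o(p)}{o(\bar p)} \leq \frac{o(p)}{o(\bar p)}.
\end{equation}
Also, $o(\bar p) \to K\ell$ as $\alpha \to 0$.

\emph{Part (i).} It suffices to find $h$ such that $o(p) = \ell$ for every $\alpha$. If $P$ is a simplex, take $p_L$ and $p_U$ to be vertices. Choose $h$ with $\langle q,h \rangle$ equal to $0$ at these two vertices and to $1+\ell$ at the others. The objective in (c) is then below $1$ at $p_L$ and above $1$ at every vertex other than $p_L$ and $p_U$. It is strictly larger at $p_U$ than at $p_L$, since $p_U(1) > p_L(1)$ and $p_U(2) < p_L(2)$. Hence $p = p_L$.

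If $P$ is the core of a convex capacity, take $h = 0$. For every chain of events, the core contains a prior that agrees with the capacity on that chain \citep{shapley1971}. The chain $\{1\} \subseteq \Omega \setminus \{2\}$ gives a prior that both minimizes $q(1)$ and maximizes $q(2)$ on $P$. Since $\beta_1,\beta_2 > 0$, the prior $p$ in (c) must do both as well. Hence $o(p) = \ell$.

\emph{Part (ii).} Take $h = 0$. By (c) and (d), the objective in (c) is nonnegative on $P$. Evaluating it at $p_L$ gives $\beta_1 \geq \beta_2$.

For the bound $\sqrt{K}$, let $q_i$ minimize $q(i)$ on $P$, for $i = 1,2$. Then $o(q_1) \leq o(q_2)$. Put $b = \ell\beta_2/\beta_1 \in (0,\ell]$. By (c),
\begin{equation*}
p(1) - b\,p(2) \leq q_1(1) - b\,q_1(2).
\end{equation*}
Since $p(1) \geq q_1(1)$, this forces $p(2) \geq q_1(2)$. The same inequality can be written as $p(2)(o(p)-b) \leq q_1(2)(o(q_1)-b)$, and $o(p) \geq \ell \geq b$. Hence $o(p) \leq o(q_1)$. Letting $\alpha \to 0$ in \eqref{eq:master} gives $\Gb(P) \geq K\ell/o(q_1)$. Exchanging $p_L$ with $p_U$ and state $1$ with state $2$ gives $\Gb(P) \geq o(q_2)/\ell$. Multiplying the two bounds yields $\Gb(P)^2 \geq K$.

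The remaining bound is at most $1$ when $K \geq 2$, so assume $K < 2$ and choose $\alpha$ such that $w_1 = K-1$. Compare $p$ with $p_L$ in (c) and divide by $\ell p(2)$ to get
\begin{equation*}
\beta_1\,\frac{o(p)}{\ell} - \beta_2 \leq \frac{p_L(2)}{p(2)}\,(\beta_1-\beta_2) \leq K(\beta_1-\beta_2).
\end{equation*}
Subtracting $\beta_1-\beta_2$,
\begin{equation}\label{eq:small}
\beta_1\Big(\frac{o(p)}{\ell} - 1\Big) \leq (K-1)(\beta_1-\beta_2).
\end{equation}
Since $w_iy_i = t\alpha\,p_L(i)/p(i)$ and $o(p) \geq \ell$, we have $w_1y_1 \leq w_2y_2$. Property (b) therefore gives $\beta_1-\beta_2 \leq 1-y_1$ and $\beta_1 \geq (K-1)y_1$. Substituting both into \eqref{eq:small} yields $y_1\,o(p) \leq \ell$. By \eqref{eq:master},
\begin{equation*}
\frac{1}{\Gb(P)} \leq \frac{\ell\,\bar p(2)}{\bar p(1)} = \frac{\alpha p_L(1) + (1-\alpha)p_U(1)/K}{\bar p(1)} = w_1 + \frac{1-w_1}{K} = \frac{1+(K-1)^2}{K}. \qedhere
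\end{equation*}
\end{proof}

\subsection{Smooth Sets of Priors}

Part (i) of Theorem \ref{thm:risk} does not extend to all sets of priors. The last result shows that it fails for smooth, strictly convex sets on three or more states, such as small relative entropy balls. I do not determine the exact gap for these sets, nor whether the exponent $1/2$ in part (ii) can be raised.

\begin{proposition}\label{prop:smooth}
Let $|\Omega| \geq 3$. Suppose that $P$ consists of full-support priors and that, within the affine hull of $\Delta(\Omega)$, it has nonempty interior, is strictly convex, and has a unique supporting hyperplane at each boundary point. Then $\Gb(P) < K$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Let $e_\omega$ denote the unit vectors of $\R^\Omega$. For $p \in P$, put
\begin{equation*}
R(p) = \{r \in \R^\Omega : \langle q,r \rangle \geq \langle p,r \rangle = 0 \ \ \forall q \in P\}.
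\end{equation*}
This set is $\{0\}$ at interior points and a single ray at boundary points. If $(p_L,p_U)$ is an extremal pair, \eqref{eq:extremal} shows that $R(p_L)$ is generated by $e_1 - \ell e_2$ and $R(p_U)$ by $K\ell e_2 - e_1$. Two facts follow.
\begin{enumerate}
\item[(F1)] The prior $p_L$ determines the states $1$ and $2$ and, by strict convexity, the prior $p_U$. In particular, state $1$ is the only maximizer of $p_U/p_L$.
\item[(F2)] No interior prior belongs to an extremal pair. Neither does the unique minimizer $q_\omega$ of $q(\omega)$ on $P$, because $R(q_\omega)$ contains $e_\omega - q_\omega(\omega)\mathbf{1}$, which has no zero coordinate, and $|\Omega| \geq 3$.
\end{enumerate}

Suppose $\Gb(P) = K$. Take a sequence of games with independent risk, and obedient ambiguous experiments, with $V^S/U_s(\Sigma) \to 1/K$. In each game, add a constant to $u_r$ so that $U_r(\Sigma) = 0$, and take $(\alpha_j,p_j,\sigma_j)$ from Lemma \ref{lem:obedience}, again identifying $p$ with $p \otimes \nu$. Conditional on $\omega$, let $r_j(\omega)$ be the receiver's expected payoff under $\sigma_j$ and $f(\omega)$ his expected payoff under full disclosure. Then $r_j \in R(p_j)$ and $r_j \leq f$. By \eqref{eq:simulation}, $p$ is a $\lambda$-fixed point exactly when it minimizes $\langle q,r \rangle$ on $P$ for
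\begin{equation}\label{eq:payoffvector}
r = y\,\bar r + (1-y)f, \qquad \text{where } \bar r = \sum_j \alpha_j p_j r_j/\bar p \ \leq\ f.
\end{equation}

If $f \leq 0$, then $f$ and all $r_j$ vanish, because $\langle p_j,r_j \rangle = 0$. Every prior is then a $1$-fixed point. Using one fixed interior prior in Lemma \ref{lem:simulation}, (F2) bounds $V^S/U_s(\Sigma)$ away from $1/K$. So eventually $\max f > 0$, and we may rescale $u_r$ to have $\max f = 1$. The coordinates of priors are bounded away from zero, so all $r_j$ and $f$ now lie in a fixed bounded set.

Choose a $1$-fixed point in each game. Pass to a subsequence along which these priors converge, $f$ converges, and the distribution of $(p_j,r_j)$ under the weights $\alpha_j$ converges weakly. Denote the limit of the fixed points by $p_L$, and let $\mathbb{E}$ refer to the limit distribution of $q = p_j$. Lemma \ref{lem:simulation} gives
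\begin{equation*}
\mathbb{E}\,[K\min(q/p_L) - \max(q/p_L)] \leq 0.
\end{equation*}
The integrand is nonnegative, so $(p_L,q)$ is almost surely an extremal pair. By (F1), $q$ almost surely equals a single prior $p_U$. As $R$ has a closed graph, in the limit $\bar p = p_U$ and $\bar r = s\,(K\ell e_2 - e_1)$ for some $s \geq 0$. Moreover, $y(1) = 1$ and $y(\omega) < 1$ for $\omega \neq 1$.

The prior $p_L$ minimizes the expectation of the limit $r$ of \eqref{eq:payoffvector}. So $r$ is a constant plus a nonnegative multiple of $e_1 - \ell e_2$, and it is largest at state $1$. But $r \geq \bar r$, with equality at state $1$, and thus $-s = r(1) \geq r(2) \geq sK\ell$. Hence $s = 0$ and $\bar r = 0$, and then $r = 0$. It follows that $f(\omega) = 0$ for $\omega \neq 1$, so $f = e_1$ in the limit.

Now fix $\lambda < 1$ and choose a $\lambda$-fixed point in each game. Since $y(1) \leq \lambda$, every limit point of the vectors \eqref{eq:payoffvector} is a positive multiple of $e_1$. These fixed points therefore converge to $q_1$, and Lemma \ref{lem:simulation} gives $1/K \geq \lambda/D(p_U,q_1)$. Letting $\lambda \to 1$ shows that $(q_1,p_U)$ is an extremal pair, contradicting (F2).
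\end{proof}

\end{document}
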